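# Directed binary hierarchies without the ultrametric inequalities: five growth rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lerman and Kuntz proved that a directed dissimilarity satisfying three ultrametric inequalities is represented by a directed binary hierarchy. We ask how much of this representation remains when only some of the inequalities are assumed. The total order and their definition of a directed dissimilarity are kept. A subset is called hierarchical if some directed binary hierarchy on it, compatible with the order, joins a closest pair first in every triangle. For each of the eight sets of inequalities we determine, up to a constant factor, the logarithm of the size of the hierarchical subset guaranteed among $n$ points. Five growth rates occur: $n$, $n^{\Theta(1)}$ with exponent between $1/4$ and $1/2$, $n^{\Theta(1/\log\log n)}$, $2^{\Theta(\sqrt{\log n})}$ and $\Theta(\log n)$. In the last case we obtain the exact value for every $n$.

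**Key-words:** Directed hierarchies, Ultrametric spaces, Robinson dissimilarities, Ramsey-type problems

## 1 Introduction

Let $E$ be a finite totally ordered set. A *directed dissimilarity*, in the sense of Lerman and Kuntz [8], assigns a positive number $d(x,y)$ to each pair $x<y$ in such a way that

$$d(x,z)>\min\{d(x,y),d(y,z)\}\qquad\text{whenever } x<y<z. \tag{D}$$

One sets $d(x,x)=0$. The values on reversed pairs play no role here and may be taken infinite. The dissimilarity is a *directed ultrametric* if every triangle $x<y<z$ also satisfies

$$d(x,y)\le\max\{d(x,z),d(y,z)\}, \tag{U1}$$
$$d(x,z)\le\max\{d(x,y),d(y,z)\}, \tag{U2}$$
$$d(y,z)\le\max\{d(x,y),d(x,z)\}. \tag{U3}$$

The main result of [8] is a correspondence between directed ultrametrics and valuated directed binary hierarchies. Its authors conclude by suggesting that their construction can be adapted to other dissimilarities.

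In the symmetric theory, (U1), (U2) and (U3) are a single axiom. The order makes them three different conditions, and one may ask what each contributes. For $A\subseteq\{1,2,3\}$, consider the directed dissimilarities on $n$ points that satisfy the inequalities indexed by $A$. Let $h_A(n)$ be the largest $k$ such that each of them has $k$ points on which a directed binary hierarchy joins a closest pair first in every triangle. Ties count as agreement. Only the shape of the hierarchy is tested, not its valuation.

The first line of the following table comes from [8]. This paper proves the other four. Throughout, $\log$ has base 2 and $n\ge2$.

| Inequalities assumed | Lower bound on $h_A(n)$ | Upper bound on $h_A(n)$ |
|---|---|---|
| all three | $n$ | $n$ |
| (U1) and (U3) | $n^{1/4}$ | $(2+o(1))\sqrt{n\ln n}$ |
| (U2) and one other | $n^{1/(2\log\log n+4)}$ | $n^{(2+o(1))/\log\log n}$ |
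| (U1) alone or (U3) alone | $2^{\sqrt{\log n}-3}$ | $2^{2\sqrt{\log n}+O(\log\log n)}$ |
| (U2) alone or none | least $k$ with $\binom{2k-2}{k-1}\ge n$ | the same |

The upper bounds limit every possible adaptation of the construction of [8]. Once a single inequality is dropped, there are data on which any hierarchy that respects closest pairs must omit almost all the points.

These functions do not seem to have been studied before, but two lines of work are close. Bartal, Linial, Mendel and Naor [1] estimated the size of nearly ultrametric subsets of metric spaces. In [2] they found the rate $\exp(\Theta(\sqrt{\log n}))$ for subsets close to either an equilateral space or a well-separated binary tree. Those results concern distortion and use the triangle inequality, whereas our hypotheses and conclusions are ordinal.

The second line begins with the cups and caps theorem of Erdős and Szekeres [6]. It was extended to transitive colourings of triples by Fox, Pach, Sudakov and Suk [7] and by Eliáš and Matoušek [5], and this extension already gives our lower bound under (U2). Under (D) alone the relevant colouring is not transitive. For arbitrary edge orderings, Duque et al. [4] apply Ramsey's theorem to this colouring, which would give a lower bound of order $\log\log n$ here.

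Section 2 defines hierarchical subsets and gives their elementary properties. Section 3 contains the exact result. Section 4 treats (U1) alone, and section 5 treats pairs of inequalities. Section 6 gives a consequence for numerical approximation and lists what remains open.

## 2 Hierarchical subsets

This section expresses the problem in terms of directed forks and describes the effect of each inequality on a triangle. A *space* is a finite totally ordered set with a directed dissimilarity. Triangles are always written in increasing order.

### 2.1 Definitions

**Definition 1** *A triangle $(x,y,z)$ is* left *if $d(x,y)\le d(y,z)$, and* right *if $d(y,z)\le d(x,y)$. A space is* untied *if no triangle is both. A* left comb *is a set all of whose triangles are left. A* right comb *is defined likewise.*

By (D), a triangle is left exactly when $xy$ is a shortest side, and right exactly when $yz$ is.

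A *fork* is a pair $(X,Y)$ of nonempty sets with $\max X<\min Y$. A *tree* on $S$ is a complete binary directed hierarchy inducing the given order. Thus $S$ is split into the two components of a fork, and each component is split again until only singletons remain.

**Definition 2** *A fork $(X,Y)$ is* admissible *if all triangles $(x,x',y)$ are left and all triangles $(x,y,y')$ are right, where $x,x'\in X$ and $y,y'\in Y$. A set is* hierarchical *if it carries a tree whose forks are all admissible. The largest size of a hierarchical subset of $E$ is denoted by $f(E)$.*

Combs are hierarchical, and so are subsets of hierarchical sets. If $X$ and $Y$ are hierarchical and $(X,Y)$ is admissible, then $X\cup Y$ is hierarchical.

**Definition 3** *Let $\mathcal D_A$ be the class of spaces satisfying the inequalities indexed by $A$. Put*

$$h_A(n)=\min\{f(E):E\in\mathcal D_A,\ |E|=n\},\qquad N_A(k)=\sup\{|E|:E\in\mathcal D_A,\ f(E)\le k\}.$$

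We abbreviate $\{1,2\}$ to $12$ in subscripts, and similarly for other sets. Each class is closed under restriction, so $h_A(n)\le k$ if and only if $n\le N_A(k)$. Theorem 5 of [8] says that a directed ultrametric is the valuation of a tree on the whole of $E$. Hence $h_{123}(n)=n$.

Reversing the order exchanges left with right, and (U1) with (U3). Therefore $h_1=h_3$ and $h_{12}=h_{23}$. Composing $d$ with a positive, strictly increasing function changes none of these notions.

### 2.2 Properties

**Lemma 1** *For a triangle $(x,y,z)$ of a space, (U1) is equivalent to $d(x,y)\le d(x,z)$, and (U3) is equivalent to $d(y,z)\le d(x,z)$. Condition (U2) implies $d(x,y)\ne d(y,z)$. Conditions (U1) and (U2) hold together if and only if*

$$d(x,y)<d(x,z)\le d(y,z)\quad\text{(left)}\qquad\text{or}\qquad d(y,z)<d(x,y)=d(x,z)\quad\text{(right)}. \tag{1}$$

*Proof:* If (U1) holds and $d(x,y)>d(x,z)$, then $d(y,z)\ge d(x,y)>d(x,z)$, contrary to (D). The converse is immediate, and the case of (U3) is symmetric. Conditions (D) and (U2) say that $d(x,z)$ exceeds the smaller of $d(x,y),d(y,z)$ and does not exceed the larger. This gives the remaining assertions. □

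In particular, in $\mathcal D_1$ every row $d(x,\cdot)$ is nondecreasing, so that

$$(x,y,z)\text{ left and } z<w\quad\Longrightarrow\quad(x,y,w)\text{ left}. \tag{2}$$

**Lemma 2** *In Definition 3 it suffices to consider untied spaces. If $2\notin A$, it suffices to consider spaces in which all pairs $x<y$ have different values.*

*Proof:* If $2\in A$, apply Lemma 1. Otherwise order the pairs by their value under $d$, then by the number of points between their ends, and then arbitrarily. Let $d'$ be the rank in this order. All strict inequalities are preserved, so (D) holds. By Lemma 1, (U1) and (U3) are also preserved. A triangle that is left (right) for $d'$ is left (right) for $d$, so $f$ does not increase. □

**Lemma 3** *Let $S$ be a hierarchical subset of an untied space. If every triangle of $S$ containing $\min S$ is left, then $S$ is a left comb.*

*Proof:* Let $(X,Y)$ be the top fork. Since $\min S\in X$, admissibility forces $|Y|=1$, and all triangles ending in $Y$ are left. Apply induction to $X$. □

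We shall use Mirsky's theorem [9]: a finite partially ordered set with no chain of more than $k$ elements is a union of $k$ antichains.

**Lemma 4** *Let $E\in\mathcal D_1$ be untied, with $f(E)\le k$, and let $W$ be a set of points preceding $z$. There is $X\subseteq W$ with $|X|\ge|W|/k$ such that $(x,x',z)$ is left for all $x<x'$ in $X$.*

*Proof:* For $x<y$ in $W$, write $x\prec y$ when $(x,y,z)$ is right. If $x\prec y\prec w$, then

$$d(x,w)\ge d(x,y)>d(y,z)\ge d(y,w)>d(w,z).$$

Thus $x\prec w$, and $(x,y,w)$ is right. So $\prec$ is a partial order whose chains are right combs. Take a largest antichain. □

### 2.3 Illustration

Take the points $0,3,7,12$ with $d(x,y)=y-x$. This space is in $\mathcal D_{13}$. The triangles $(0,3,7)$ and $(3,7,12)$ are left, while $(0,7,12)$ is right. These facts exclude the three possible top forks, so the space is not hierarchical. They also show that the colouring by left and right is not transitive.

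The following space is in $\mathcal D_{12}$.

| | $x_2$ | $x_3$ | $x_4$ |
|---|---|---|---|
| $x_1$ | 2 | 3 | 4 |
| $x_2$ | | 6 | 6 |
| $x_3$ | | | 5 |

Its only right triangle is $(x_2,x_3,x_4)$, so it is not hierarchical, by Lemma 3.

## 3 Directed dissimilarities without monotonicity

Here neither (U1) nor (U3) is assumed. Theorem 1 gives the exact value of $h_A$ and shows that (U2) alone does not improve it. Both propositions adapt the cups and caps recursion of [6]. In the first, the choice of a farthest point replaces transitivity. In the second, all trees must be excluded, and not only combs.

**Proposition 1** *If all left combs of a space $E$ have at most $a$ points and all right combs have at most $b$ points, then $|E|\le\binom{a+b-2}{a-1}$.*

*Proof:* Break ties as in Lemma 2, which creates no new comb. If $a=1$ or $b=1$, then $|E|\le1$. Let $a,b\ge2$, and let $P$ be the set of last points of left combs of size $a$. Then $E\setminus P$ has no left comb of size $a$. By induction and Pascal's identity, it suffices to show that $P$ has no right comb of size $b$.

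Suppose that $Y$ is such a comb, with first point $y$. Let $X$ be a left comb of size $a$ ending at $y$. Among the values $d(x,y)$ with $x\in X$ and $d(y,w)$ with $w\in Y$, take the largest.

Assume that it is $d(y,w)$. Then every triangle $(x,y,w)$ with $x\in X$ is left. For $x<x'<y$ in $X$, condition (D) gives

$$d(x',w)>\min\{d(x',y),d(y,w)\}=d(x',y)>d(x,x').$$

Hence $X\cup\{w\}$ is a left comb of size $a+1$, a contradiction. If the largest value is $d(x,y)$, the symmetric argument shows that $\{x\}\cup Y$ is a right comb of size $b+1$. □

**Proposition 2** *For all $a,b\ge1$ there is a space $F(a,b)\in\mathcal D_2$ with $\binom{a+b-2}{a-1}$ points in which every hierarchical set is a comb, left combs have at most $a$ points, and right combs have at most $b$ points.*

*Proof:* Take a single point if $a=1$ or $b=1$. Otherwise place $X=F(a,b-1)$ before $Y=F(a-1,b)$ and number the points $1,\dots,m$. Add $m$ to the values inside $X$ and inside $Y$. Put $d(x,y)=y-x$ for $x\in X$ and $y\in Y$. For $x<x'$ in $X$ and $y<y'$ in $Y$,

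$$d(x',y)<d(x,y)<d(x,x'),\qquad d(x,y)<d(x,y')<d(y,y').$$

Thus (D) and (U2) hold, the triangles $(x,x',y)$ are right, and the triangles $(x,y,y')$ are left.

A left comb meeting both parts has only one point in $X$. A right comb meeting both parts has only one point in $Y$. The bounds on combs follow by induction.

None of the three top forks of a set $\{x,x',y,y'\}$ is admissible. So a hierarchical set meeting both parts has a single point in one of them. By Lemma 3 or its mirror image, it is a comb. Sets within one part are covered by induction. □

**Theorem 1** *For every $k\ge1$, $N_\emptyset(k)=N_2(k)=\binom{2k-2}{k-1}$. In particular,*

$$h_\emptyset(n)=h_2(n)=\tfrac12\log n+\tfrac14\log\log n+O(1).$$

*Proof:* Take $a=b=k$ in Propositions 1 and 2, and apply Stirling's formula. □

All the numbers $N_A(k)$ are therefore finite.

## 4 Directed dissimilarities with monotone rows

This section concerns $\mathcal D_1$. We first show that doubling the size of a hierarchical subset costs only a polynomial factor in that size. A random construction then shows that the resulting growth rate is the correct one.

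### 4.1 Extraction of a hierarchy

**Proposition 3** *For $k\ge2$, $N_1(k)\le8k^2N_1(\lfloor k/2\rfloor)$.*

*Proof:* Let $E\in\mathcal D_1$ have distinct values and satisfy $f(E)\le k$. Put $s=N_1(\lfloor k/2\rfloor)$. Any set of more than $s$ points contains a hierarchical set of more than $k/2$ points. Hence no admissible fork has both components larger than $s$.

Call a pair $y<z$ *wide* if more than $s$ points $w$ satisfy $y<w<z$ and $d(w,z)<d(y,z)$.

*Step 1: every set $W$ of $k(s+1)+1$ points contains a wide pair.* Suppose not. Put $z_0=\max W$, and let $z_{i+1}$ maximize $d(\cdot,z_i)$ among the points of $W$ preceding $z_i$. At most $s$ points of $W$ lie between $z_{i+1}$ and $z_i$, so $z_0,\dots,z_k$ all exist. For $x<z_{i+1}$ in $W$,

$$d(x,z_{i+1})<d(x,z_i)<d(z_{i+1},z_i).$$

By (2), $\{z_k,\dots,z_0\}$ is a left comb of size $k+1$, a contradiction.

*Step 2: if $y<z$ is wide, the set $B(y,z)=\{x<y:(x,y,z)\text{ is right}\}$ has at most $ks$ points.* Otherwise Lemma 4 gives $X\subseteq B(y,z)$ with $|X|>s$ and all triangles $(x,x',y)$ left. Let $Y$ consist of the points $w$ in the definition of a wide pair. By (2), all triangles $(x,x',w)$ with $w\in Y$ are left. For $x\in X$ and $w<w'$ in $Y$,

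$$d(w,w')<d(w,z)<d(y,z)<d(x,y)<d(x,w).$$

So $(X,Y)$ is admissible, a contradiction.

*Step 3.* While at least $k(s+1)+1$ points remain, let $W$ be the last $k(s+1)+1$ of them. Choose a wide pair $y<z$ in $W$, record $y$, and delete $W\cup B(y,z)$.

Suppose that $x<y<y'$ are recorded, and that $z$ was chosen with $y$. Then $z<y'$ and $x\notin B(y,z)$. By (2), $(x,y,y')$ is left. The recorded points thus form a left comb, and there are at most $k$ rounds. Consequently

$$|E|\le k(2ks+k+1)+k(s+1)\le8k^2s.\qquad\square$$

### 4.2 Random construction

Let $n=2^\nu$ and $M=2^{\lceil\sqrt\nu\rceil}$, with $\nu$ large enough that $M>\nu$. Let $E=\{1,\dots,n\}$. The intervals obtained from $E$ by repeated halving, including $E$ and the singletons, are called *cells*. Number them in postorder by $\pi$. Thus $\pi(u)<\pi(v)$ if $u\subsetneq v$ or if $u$ lies entirely before $v$.

A pair $(x,v)$ consisting of a point and a cell is *eligible* if

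$$|v|\ge2\qquad\text{and}\qquad \min v-x\ge M|v|.$$

Mark the eligible pairs independently, each with probability $1/M$. For $x<y$, let $v(x,y)$ be the largest cell $v$ containing $y$ such that $(x,v)$ is marked. If there is none, let $v(x,y)=\{y\}$. Define

$$d(x,y)=n\,\pi(v(x,y))+y.$$

**Lemma 5** *This space is untied and belongs to $\mathcal D_1$. A triangle $(x,y,z)$ is right if and only if $z\in v(x,y)$.*

*Proof:* For fixed $x$, the cells $v(x,y)$ partition the points after $x$ into intervals. Hence $d(x,\cdot)$ is strictly increasing, which gives (D) and (U1).

The cell $v(y,z)$ contains $z$ and not $y$. If $z\in v(x,y)$, it is a proper subset of $v(x,y)$, so $d(y,z)<d(x,y)$. Otherwise it lies entirely after $v(x,y)$, so $d(y,z)>d(x,y)$. □

A long left comb requires many pairs to be unmarked, while a tree with many branches requires many pairs to be marked. The next two lemmas exclude both.

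**Lemma 6** *The probability that there is a left comb of size $8M\nu$ is less than $1/2$.*

*Proof:* Put $t=4M\nu$ and fix $x_1<\dots<x_{2t}$. For $t\le j<2t$, let $u_j$ be the smallest cell containing $x_j$ and $x_{j+1}$. These $t$ cells are distinct, because the midpoint of $u_j$ lies between $x_j$ and $x_{j+1}$.

If $(x_t,u_j)$ is not eligible, then

$$x_t-|u_j|<\min u_j<x_t+M|u_j|.$$

At most $M+1$ cells of each of the $\nu$ possible sizes satisfy this. So at least $2M\nu$ of the cells $u_j$ are eligible with $x_t$, and hence with all of $x_1,\dots,x_t$.

If one of these pairs $(x_i,u_j)$ is marked, then $(x_i,x_j,x_{j+1})$ is right. The chosen points therefore form a left comb with probability at most $(1-1/M)^{2M\nu t}\le e^{-2\nu t}$. There are at most $2^{2\nu t}$ choices of points, and $(2/e)^{2\nu t}<1/2$. □

**Definition 4** *A tree on a subset of $E$ is* certified *if:*

1. *for each fork $(X,Y)$ and each $x\in X$, the cell $v(x,\min Y)$ contains $Y$ and is not a singleton;*
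2. *for fixed $x$, different forks with $x$ in their left component give different cells.*

**Lemma 7** *Define $m_0$ by $\log m_0=\log(8nM)/\log(M/\nu)$. The probability that there is a certified tree with at least $m_0$ leaves is at most $1/4$.*

*Proof:* Fix one of the at most $4^m$ shapes of an ordered binary tree with $m$ leaves. Let $\ell_i$ and $r_i$ count the forks having leaf $i$ in their left and right component respectively. The depths of the leaves of a binary tree sum to at least $m\log m$, so

$$\sum_i(\ell_i+r_i)\ge m\log m.$$

We first count the possible positions of the leaves. Call $\max S-\min S$ the *span* of $S$. In a certified tree, eligibility shows that the span of $Y$ is at most $1/M$ times that of $X\cup Y$, for every fork $(X,Y)$. Each leaf $i$ other than the first equals $\min Y$ for a unique fork. That fork is reached from the root through $r_i-1$ right components. So the leaf lies after the earlier leaf $\min X$, at distance at most $nM^{1-r_i}$. Placing the leaves from left to right gives at most $\prod_i nM^{1-r_i}$ possibilities.

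Once the leaves are placed, each cell in Definition 4 has at most $\nu$ possible values. The resulting $\sum_i\ell_i$ pairs $(x,v)$ must be distinct and marked. Hence the probability of a certified tree with $m$ leaves is at most

$$\sum_{\text{shapes}}(nM)^mM^{-\sum r_i}\Big(\frac\nu M\Big)^{\sum\ell_i}\le\Big(4nM\,(\nu/M)^{\log m}\Big)^m.$$

For $m\ge m_0$ this is at most $2^{-m}$. Since $m_0>2$, the sum over all such $m$ is at most $1/4$. □

**Theorem 2** $\quad 2^{\sqrt{\log n}-3}\le h_1(n)=h_3(n)\le2^{2\sqrt{\log n}+O(\log\log n)}.$

*Proof:* Proposition 3 and $N_1(1)=1$ give $\log N_1(2^j)\le j^2+4j<(j+2)^2$. Taking $j=\lfloor\sqrt{\log n}\rfloor-2$ proves the lower bound, which is trivial if $j<0$.

For the upper bound, it suffices by restriction to treat $n=2^\nu$. Fix a marking that avoids the events of Lemmas 6 and 7. Let $S$ carry a tree with admissible forks, and put

$$S_0=\{\min S\}\cup\{\min Y:(X,Y)\text{ is a fork of the tree with }|Y|\ge2\}.$$

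For every fork $(X,Y)$ we have $\min X\in S_0$. Indeed, the largest set of the tree beginning at $\min X$ is either $S$ or a right component containing $X\cup Y$.

The tree induced on $S_0$ therefore has the forks $(X\cap S_0,Y\cap S_0)$ with $|Y|\ge2$. We check that it is certified. Condition 1 follows from admissibility and Lemma 5. For condition 2, suppose that $x\in X$ and $X\cup Y\subseteq X'$ for another fork $(X',Y')$. Then $(x,\min Y,\min Y')$ is left, so $\min Y'\notin v(x,\min Y)$. It follows that $|S_0|<m_0$.

Each $y\in S\setminus S_0$ is the right component of a fork $(X,\{y\})$. Attach $y$ to $\min X\in S_0$. The forks with a given first point are nested, so a point of $S_0$ forms a left comb together with the points attached to it. Therefore

$$|S|<8M\nu\,m_0=2^{2\sqrt\nu+O(\log\nu)}.\qquad\square$$

## 5 Directed dissimilarities with two ultrametric inequalities

Up to reversal, there are two ways to keep two inequalities. Theorems 3 and 4 show that only one of them guarantees a hierarchical subset of polynomial size.

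### 5.1 The inequalities (U1) and (U2)

For this class the natural recursion squares the size of the hierarchy.

**Proposition 4** *For $k\ge2$, $N_{12}(k)\le8k^2N_{12}(\lfloor\sqrt k\rfloor)^2$.*

*Proof:* Put $q=\lfloor\sqrt k\rfloor$ and $s=N_{12}(q)$. Since $(2ks+1)(2ks+2)\le8k^2s^2$, it suffices to derive a contradiction from a space $E\in\mathcal D_{12}$ with $f(E)\le k$ and $(2ks+1)(2ks+2)$ points.

*Step 1: sets which form admissible forks in pairs.* Cut $E$ into $2ks+1$ intervals of size $2ks+2$. Apply Lemma 4 in each interval, with its last point as $z$. By (2), we obtain successive sets $Y_1,Y_2,\dots$ of size $2s+1$ such that $(y,y',u)$ is left whenever $y,y'\in Y_i$, $u\in Y_j$ and $i<j$.

Let $a_i=\min Y_i$ and $b_i=\max Y_i$. For $i<j$, write $i\prec j$ if $(a_i,a_j,b_j)$ is left. If $i\prec j\prec l$, then $(a_i,a_j,a_l)$ is left by (2), and (1) gives

$$d(a_i,a_l)\le d(a_j,a_l)<d(a_l,b_l).$$

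So $\prec$ is a partial order, and each chain yields a left comb. There is thus an antichain $I$ of size $2s+1$.

Let $i<j$ belong to $I$. By (1) and monotonicity, $d(a_i,\cdot)$ is constant on $Y_j$. For $y\in Y_i$ and $u<u'$ in $Y_j$, (1) then gives

$$d(y,u)\ge d(a_i,u)>d(u,u').$$

Hence $(Y_i,Y_j)$ is admissible. From now on we work in $F=\bigcup_{i\in I}Y_i$.

*Step 2: level sets of rows.* An *$x$-class* is a nonempty level set of $d(x,\cdot)$ on the points of $F$ after $x$. It is an interval of $F$. By (1), $(x,y,z)$ is right exactly when $y$ and $z$ lie in the same $x$-class. We claim:

(a) If $B$ is an $x$-class and $x<x'<\min B$, then $B$ is contained in an $x'$-class.

(b) Any two classes are nested or disjoint.

For (a), let $u<u'$ lie in $B$. The triangle $(x,x',u)$ is left, so $d(x',u)\ge d(x,u)>d(u,u')$.

For (b), let $B$ be an $x$-class and $B'$ an $x'$-class, with $x<x'$. The case $x'<\min B$ follows from (a). Otherwise suppose that $B'$ contains points $u\in B$ and $w\notin B$. Then $x'\in B$ and $w>\max B$. So $(x,x',u)$ is right and $(x,u,w)$ is left, whence $d(x',u)<d(x,u)<d(u,w)$. This makes $(x',u,w)$ left, a contradiction.

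*Step 3: the rows seldom change.* For $y\in Y_i$, Step 1 shows that the $y$-classes not contained in $Y_i$ are unions of later sets $Y_j$. They form a partition $P(y)$ of the part of $F$ after $Y_i$. By (a), $P(y)$ can only become coarser as $y$ moves through $Y_i$.

Call $y'\in Y_i$ a *change* if it has a predecessor $y$ in $Y_i$ with $P(y)\ne P(y')$. In that case some $B\in P(y')$ is contained in no $y$-class, and so $B$ is a union of at least two sets $Y_j$. By (a), $y'$ is the first point of $F$ having $B$ as a class. Different changes therefore give different classes.

A family of subsets of $I$, each of size at least two and pairwise nested or disjoint, has at most $|I|-1$ members. By (b), there are at most $2s$ changes. So at least $s+1$ of the sets $Y_i$ contain at most one change. Each of these has a subset $Z_i$ of size $s+1$ on which $P$ is constant.

*Step 4: composition.* Whether a triangle meeting three different sets $Z_i$ is left or right now depends only on the three indices. Choose one representative in each $Z_i$. By the definition of $s$, some $q+1$ representatives form a hierarchical set. Replace each of them by a hierarchical subset of its $Z_i$ of size $q+1$. By Step 1 the forks remain admissible. The result is a hierarchical set of size $(q+1)^2>k$, a contradiction. □

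The matching construction uses the composition of spaces, as in [1, 2]. Its recursion is a multiplicative analogue of the one behind the logarithmic subchromatic number of interval graphs, where two copies of a graph are joined to a new clique (see [3]).

**Proposition 5** *For $q\ge1$, $N_{12}(3q^2)\ge q\,N_{12}(q)^2$.*

*Proof:* Take $G\in\mathcal D_{12}$ with $N_{12}(q)$ points and $f(G)\le q$. Let $C$ exceed all its values. Form $F$ by replacing each point of $G$ with a copy of $G$, called a block. Give the value $C+d(x,y)$ to all pairs between the blocks of $x$ and $y$. A triangle with exactly two points in one block is isosceles, with those points as its strictly shorter basis. Hence (1) holds in $F$.

A hierarchical subset of $F$ meets at most $q$ blocks, each in at most $q$ points. So $f(F)\le q^2$. A left comb has only one point in each block it meets after the first. It therefore has fewer than $2q$ points.

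Now place $q$ copies $F_1,\dots,F_q$ of $F$ in succession, and number all the points $1,2,\dots$ in order. Put $d(x,y)=y$ when $x<y$ lie in different copies. Inside $F_j$, use a strictly increasing function to move the values into the open interval $(\max F_j,\max F_j+1)$. Every triangle not contained in one copy satisfies $d(x,y)<d(x,z)\le d(y,z)$. So the space belongs to $\mathcal D_{12}$, and all these triangles are left.

A hierarchical set has at most $q^2$ points in the first copy it meets. Apply Lemma 3 to its first point together with its intersection with any later copy. That intersection is then a left comb. The total size is at most $q^2+2q(q-1)\le3q^2$. □

**Theorem 3** $\quad n^{1/(2\log\log n+4)}\le h_{12}(n)=h_{23}(n)\le n^{(2+o(1))/\log\log n}.$

*Proof:* We show that $8N_{12}(k)\le k^{2\log\log k+4}$ for $k\ge2$. For $k=2,3$ this follows from Theorem 1. For $k\ge4$, put $q=\lfloor\sqrt k\rfloor$, so that $\log\log q\le\log\log k-1$. Proposition 4 and induction give

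$$8N_{12}(k)\le k^2\big(8N_{12}(q)\big)^2\le k^2\,k^{2(\log\log k-1)+4}=k^{2\log\log k+4}.$$

Taking $k=h_{12}(n)\le n$ proves the lower bound.

For the upper bound, let $k$ be large. Put $k_0=k$, $k_{i+1}=\lfloor\sqrt{k_i/3}\rfloor$ and $t=\lfloor\log\log k\rfloor-3$. We have $k_{i+1}\ge\sqrt{k_i}/4$ whenever $k_i\ge3$. By induction, $\log k_i\ge2^{-i}\log k-4\ge4$ for $i\le t$. Proposition 5 gives

$$\log N_{12}(k)\ge\sum_{i=1}^t2^{i-1}\log k_i\ge\frac t2\log k-4\cdot2^t\ge\frac{t-1}2\log k.$$

Fix $\varepsilon>0$ and take $k=\lceil n^{(2+\varepsilon)/\log\log n}\rceil$. The last expression exceeds $\log n$ when $n$ is large. □

### 5.2 The inequalities (U1) and (U3)

By Lemma 1, $\mathcal D_{13}$ consists of the directed dissimilarities satisfying Robinson's condition [10]: the value of a pair does not decrease when its ends move apart.

We first consider spaces with distinct values. Put $\delta(X)=d(\min X,\max X)$. By monotonicity, a fork $(X,Y)$ is admissible whenever

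$$\max\{\delta(X),\delta(Y)\}<d(\max X,\min Y). \tag{3}$$

**Definition 5** *A set $Y$ is* detached from *a point $a$ if $a<\min Y$ and $\delta(Y)<d(a,\min Y)$. Let $g(E)$ be the largest size of a hierarchical subset of $E$ detached from $\min E$. Put $g(E)=1$ if $|E|=1$.*

**Proposition 6** *If $E\in\mathcal D_{13}$ has distinct values, then*

$$|E|\le4f(E)\,g(E)^3\qquad\text{and}\qquad|E|\le f(E)^4.$$

*Proof:* We prove both inequalities by induction on $|E|$. They hold for one point. Let $|E|\ge2$, and put $k=f(E)\ge2$, $g=g(E)$ and $a=\min E$.

*First inequality.* Cut $E\setminus\{a\}$ into successive intervals $J_1,J_2,\dots$ as follows. If $b_j$ is the first unused point, put

$$J_j=\{x\ge b_j:d(b_j,x)<d(a,b_j)\}.$$

Every nonempty subset of $J_j$ is detached from $a$, so $f(J_j)\le g$. Write $g_j=g(J_j)$. By induction,

$$|J_j|\le\min\{g^4,\,4g\,g_j^3\}\le2g^3g_j.$$

For the last inequality, use the first term if $g_j\ge g/2$ and the second term otherwise.

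Choose a hierarchical set $Y_j\subseteq J_j$ of size $g_j$ that is a singleton or is detached from $b_j$. Let $X=\{a\}\cup Y_{j-2}\cup Y_{j-4}\cup\cdots$. We claim that $(X,Y_j)$ satisfies (3). For $j\le2$ this holds because $Y_j$ is detached from $a$. For $j\ge3$,

$$\delta(X)<d(a,b_{j-1})<d(b_{j-1},b_j)<d(\max X,\min Y_j),$$
$$\delta(Y_j)\le d(b_j,\min Y_j)<d(\max X,\min Y_j).$$

Thus $a$ and the sets $Y_j$ of odd index together form a hierarchical set, and the same holds for even indices. Hence $\sum_jg_j\le2(k-1)$, and

$$|E|\le1+4(k-1)g^3\le4kg^3.$$

*Second inequality.* Call a hierarchical set *large* if it has more than $k/2$ points. Let $m$ be the first point from which no large set is detached. Such a point exists, since $\max E$ has this property. The set $E^+=\{x\ge m\}$ satisfies $g(E^+)\le k/2$.

Suppose that $E^-=E\setminus E^+$ is nonempty, and let $m'$ be its last point. Some large set $Y$ is detached from $m'$. If a large set $X$ satisfied $\max X<m'$ and $\delta(X)<d(\max X,m')$, then $(X,Y)$ would satisfy (3). This would give a hierarchical set of more than $k$ points. So $E^-$, taken in reverse order, also has $g\le k/2$.

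Applying the first inequality to both parts gives $|E|\le2\cdot4k(k/2)^3=k^4$. □

**Theorem 4** $\quad n^{1/4}\le h_{13}(n)\le(2+o(1))\sqrt{n\ln n}.$

*Proof:* The lower bound follows from Lemma 2 and Proposition 6.

For the upper bound, take $E=\{1,\dots,n\}$, $M=\lceil\sqrt{n/\ln n}\,\rceil$ and

$$d(x,y)=My-x.$$

This function increases strictly when the ends move apart, so $E\in\mathcal D_{13}$. Let $(X,Y)$ be admissible, and let $\gamma=\min Y-\max X$ be its gap. The triangles $(\min X,\max X,\min Y)$ and $(\max X,\min Y,\max Y)$ give

$$\max X-\min X\le M\gamma,\qquad\max Y-\min Y\le\gamma/M. \tag{4}$$

For singleton components these inequalities are trivial.

Let $S$ be hierarchical. Following left components from the root gives forks $(X_{i-1},Y_i)$ for $1\le i\le t$, where $X_0$ is a singleton, $X_i=X_{i-1}\cup Y_i$ and $X_t=S$.

By the first inequality of (4), the span of $X_i$ is at least $1+1/M$ times that of $X_{i-1}$. The span of $X_1$ is at least 1, so $t\le1+(M+1)\ln n$. The gaps $\gamma_i$ of these forks sum to less than $n$, and the second inequality gives $|Y_i|\le1+\gamma_i/M$. Hence

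$$|S|\le2+(M+1)\ln n+n/M=(2+o(1))\sqrt{n\ln n}.\qquad\square$$

## 6 Conclusion and further work

Each of the three inequalities in the definition of a directed ultrametric is needed, but they contribute unequally. The pair (U1), (U3) guarantees a hierarchy on polynomially many points, and the other two pairs do not. Condition (U2) alone leaves the guarantee exactly unchanged, yet it changes the growth rate when added to either or both of the others.

The upper bounds also apply to numerical approximation. Fix any $\alpha\ge1$ and a space attaining $h_A(n)$. Transform its values increasingly so that any two distinct values differ by a factor greater than $\alpha$. Suppose that a directed ultrametric $u$ on a subset $S$, compatible with the order, satisfies $u\le d\le\alpha u$. Then $u(x,y)<u(y,z)$ implies $d(x,y)<\alpha\,d(y,z)$, and hence $d(x,y)\le d(y,z)$. The same holds with the two sides exchanged. The tree of $u$ is therefore admissible for $d$, and $|S|\le h_A(n)$. So no finite allowance for distortion overcomes these bounds.

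In the three intermediate cases, the leading constant of $\log h_A(n)$ is not determined here. The bounds differ by a factor $2+o(1)$ in Theorems 2 and 4, and by a factor $4+o(1)$ in Theorem 3. For Robinson dissimilarities we conjecture that the example of Theorem 4 has the correct exponent, that is, $h_{13}(n)=n^{1/2+o(1)}$.
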